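# Fast determinantal point processes under entrywise updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated sampling from the determinantal point process defined by the rows of an $n\times d$ matrix $X$, and from its fixed-size version. Dereziński (2019) showed that, after input-sparsity preprocessing, a set of expected size $k$ can be drawn from a slightly rescaled process in time $O(d^3k)$. We give a data structure in which changing an entry of $X$ takes polylogarithmic time and drawing a sample takes time $\tilde O(k^\omega)$, where $\omega$ is the matrix multiplication exponent. The dependence on $n$, $d$ and the total variation error is polylogarithmic. Preprocessing therefore takes time $\tilde O(\mathrm{nnz}(X))$, with no additive $\mathrm{poly}(d)$ term. The error can be removed for an extra $\tilde O(kd)$ time per sample, or at no extra sampling cost if $\tilde O(d)$ time is allowed per row update. The algorithm applies intermediate sampling to both rows and columns. We make it exact by coupling it to a stationary process that almost never has to be simulated.

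## 1 Introduction

Determinantal point processes (DPPs) are distributions over subsets that favor diverse items. They are used in data summarization, low-rank matrix reconstruction and stochastic optimization (Kulesza and Taskar, 2012). For $X\in\mathbb R^{n\times d}$ with rows $x_i^\top$, the process $\mathrm{DPP}(X)$ is given by
$$\Pr(S)=\frac{\det(X_SX_S^\top)}{\det(I+XX^\top)},\qquad S\subseteq[n].$$

Write $k=\max\{1,\mathbb E|S|\}$. The main theorem of Dereziński (2019) samples in time $O(d^3k)$ after $\tilde O(\mathrm{nnz}(X)+d^3k^2/\varepsilon^2)$ preprocessing. Its output follows $\mathrm{DPP}(\rho X)$ for some $\rho\approx1$, and is within total variation distance $\varepsilon$ of the target. Later samplers are faster, but they also assume a fixed matrix. We improve both steps, obtaining:

1. preprocessing that consists only of *entry updates of cost $\tilde O(1)$*, so that $X$ may change arbitrarily between samples;
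2. sampling in time $\tilde O(k^\omega)$, *polylogarithmic in both $n$ and $d$*, with no dependence on a condition number.

Theorem 1 states these bounds, together with two exact versions. All of them also hold for fixed-size DPPs.

Our sampler shrinks the matrix twice:
$$n\times d\ \xrightarrow{\ \text{sample rows}\ }\ \tilde O(k)\times d\ \xrightarrow{\ \text{sample columns}\ }\ \tilde O(k)\times\tilde O(k).$$
Earlier distortion-free methods correct the intermediate sample by rejection, and use at least order $k^2$ rows. We instead run a short Markov chain on samples of size $\tilde O(k)$. Given its trajectory, a second, hidden chain started at stationarity is very likely to merge with it. We arrange for merging to be signalled by fair coins, so the hidden chain is simulated only when the coins fail. Row probabilities are needed only up to constant factors, and linear sketches can maintain them.

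Section 2 reviews related work and Section 3 states the results. Section 4 studies the Markov chain. Sections 5 and 6 prove correctness and the time bounds.

## 2 Background and related work

**k-DPP.** For $1\le k\le\mathrm{rank}(X)$, conditioning $\mathrm{DPP}(X)$ on $|S|=k$ gives $k\text{-}\mathrm{DPP}(X)$. We write $\mu(X)$ for either distribution.

**L-ensemble.** Some algorithms assume free access to the entries of $XX^\top$. When the input is $X$, each entry costs an inner product, which brings $d$ into the sampling time.

### 2.1 Previous sampling techniques

| | preprocessing | sampling | output |
|---|---|---|---|
| Dereziński (2019) | $\mathrm{nnz}(X)+d^3k^2/\varepsilon^2$ | $d^3k$ | $\mathrm{DPP}(\rho X)$ |
| Gillenwater et al. (2019) | $nd^2$ | $k^4+d$ | exact |
| Dereziński et al. (2019), given $XX^\top$ | $nk^6+k^9$ | $k^6$ | exact |
| Anari et al. (2022) | $ndk^{\omega-2}$ | $dk^{\omega-1}$ | approximate |
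| **this paper**, entry updates | $\mathrm{nnz}(X)$ | $k^\omega$ | approximate |
| **this paper**, entry updates | $\mathrm{nnz}(X)$ | $k^\omega+kd$ | exact |
| **this paper**, row updates | $nd$ | $k^\omega$ | exact |

*Table 1: Costs up to logarithmic factors. The bounds for Anari et al. with input $X$ are from Dereziński and Yang (2024). Our exactness is conditional on successful preprocessing.*

Given $XX^\top$, Anari et al. (2022) sample approximately in time $\tilde O(k^\omega)$ after $\tilde O(nk^{\omega-1})$ preprocessing. Given an orthonormal basis and its leverage scores, a projection DPP can be sampled exactly in time $O(k^3\log k)$ (see Barthelmé et al., 2023).

For changing matrices, there are algorithms for adaptive row sampling (Mahabadi et al., 2020), leverage score sampling (Chepurko et al., 2022; Munteanu and Omlor, 2024) and maintaining a basis (van den Brand et al., 2026). These do not sample from a DPP. We know of no earlier DPP sampler with polylogarithmic update time.

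Several of our ingredients are borrowed.

- The Markov chain is a Poisson variant of the walk of Anari and Dereziński (2020) and Anari et al. (2022).
- Correcting an approximate sampler by a rare slow computation appears in Göbel et al. (2024).
- Splitting a Markov kernel with a Bernoulli factory is a known device in perfect simulation (Asmussen et al., 1992; Lee et al., 2014).
- Hadamard flattening was applied to DPPs by Dereziński and Yang (2024).
- Choosing rows and columns jointly by squared minors appears in Zamarashkin and Osinsky (2018).

### 2.2 The classical sampler

Let $Y$ be $N\times t$, and let $\sigma_j$ be the eigenvalues of $YY^\top$. To sample from $\mu(Y)$, choose a set $E$ of eigenvectors with probability proportional to $\prod_{j\in E}\sigma_j$, restricted to $|E|=k$ for a $k$-DPP. Then sample from the projection DPP of their span (Hough et al., 2006; Kulesza and Taskar, 2012). The second step is a Gaussian elimination (Poulson, 2020). Done recursively by blocks, it costs $O(N^\omega)$.

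We count exact real operations and draws of standard random variables. Here $\omega>2$ is any exponent for which matrix multiplication costs $O(t^\omega)$. As is customary for exact DPP samplers, we treat symmetric eigendecomposition as an exact primitive, and charge it $\tilde O(t^\omega)$. The classical sampler then costs $\tilde O((N+t)^\omega)$.

## 3 Main result

We first describe the reduction, which will be applied once to rows and once to columns.

Fix intensities $q_i\ge0$, positive whenever $x_i\neq0$, and let $m=\sum_iq_i$. A *particle* $a$ is a distinguishable copy of an index $i$ with $q_i>0$, called its *type*. It carries the vector $\tilde x_a=x_i/\sqrt{q_i}$. A *pool* $W$ is a finite set of particles, $\tilde X_W$ is the matrix of their vectors, and $\mu_W=\mu(\tilde X_W)$. The random pool $\mathrm{Pois}(cq)$ has an independent $\mathrm{Poisson}(cq_i)$ number of new particles of each type $i$.

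**Round $j$** maps a pool $W_{j-1}$ to a pool $W_j$, using new particles $R_j$ and a subset $B_j\subseteq R_j$.

- Set $W=W_{j-1}\cup R_j$. The *protected* set $P$ consists of $B_j$ and of each particle of $W_{j-1}$ independently with probability $1/2$.
- Draw $S\sim\mu_W$.
- Give each particle of $W\setminus(P\cup S)$ an independent $\mathrm{Exp}(1)$ death time. Let $W_j$ be the set of particles of $W$ still alive at time $\ln2$.

The *trajectory* records the protected sets and the deaths with their times. It does not record the sets $S$.

**Definition (anchor).** A pool $B$ is an *$\epsilon$-anchor* if the following holds for every pool $W\supseteq B$ and all weights $u_a\in[1,2]$. The distribution $\mu$ of the matrix with rows $\sqrt{u_a}\,\tilde x_a^\top$, $a\in W$, is well defined, and all its inclusion probabilities are at most $\epsilon$.

> **Algorithm 1** (parameter $L$, with $T=4L^3$)
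>
> 1. Draw $R_0\sim\mathrm{Pois}(3q/4)$ and $R_1,\dots,R_{T+1}\sim\mathrm{Pois}(q/4)$. Let $M$ be their total size. Put each particle of $R_j$ in $B_j$ independently with probability $1/2$.
> 2. If $M>2^L$, or the anchor test rejects one of $B_1,\dots,B_T$, go to line 5.
> 3. Run rounds $1,\dots,T$ from $W_0=R_0$. If some particle survives $L$ rounds, go to line 5.
> 4. Flip $L$ fair coins. If any is heads, **return** the types of $S\sim\mu_{W_T\cup R_{T+1}}$.
> 5. **Return** the output of the slow branch (Section 5).

For $\delta\in(0,1/2)$ put $\Lambda=\ln(2nd/\delta)$. From now on $\tilde O$ hides powers of $\Lambda$. The *seed* is the randomness stored in the data structure. Each query also uses fresh randomness.

**Theorem 1.** *There is a randomized data structure that stores $X\in\mathbb R^{n\times d}$, initially zero, and changes any entry in time $\tilde O(1)$. A query names either $k\text{-}\mathrm{DPP}(X)$ with $1\le k\le\mathrm{rank}(X)$, or $\mathrm{DPP}(\alpha X)$ with $\alpha>0$. In the second case let $k=\max\{1,\mathbb E|S|\}$. For every fixed $X$:*

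1. *A query can be answered with total variation error at most $\delta$, averaged over the seed, in time that is $\tilde O(k^\omega)$ with probability at least $1-\delta$.*
2. *With probability at least $1-\delta$ over the seed, all queries can be answered exactly and independently, each in expected time $\tilde O(k^\omega+kd)$.*
3. *If updates instead replace a whole row in time $\tilde O(d)$, then the expected time in part 2 is $\tilde O(k^\omega)$.*

**Proposition 2.** *There is an absolute constant $C_0$ for which the following holds. Let $m\geq1$, let $L\ge C_0\ln(2ndm)$ be an integer, and let $\epsilon=1/(10L)$. Suppose that we can read the entries of $X$ and have*

- *(i) a routine that draws $i\sim q/m$ and reports $q_i$;*
- *(ii) a deterministic test that accepts only $\epsilon$-anchors, and accepts $\mathrm{Pois}(q/8)$ with probability at least $1-e^{-L}$;*
- *(iii) a routine that samples exactly from $\mu_W$.*

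*Then Algorithm 1 returns $S\sim\mu(X)$. It calls (i) $M\sim\mathrm{Poisson}(m(1+L^3))$ times, and calls (ii) and (iii) $O(L^3)$ times on subsets of these $M$ particles. It reaches line 5 with probability at most $e^{-L/5}$. Its remaining expected cost, including line 5, is $m\,\mathrm{poly}(L)$.*

Parts 2 and 3 allow updates that depend on earlier samples. To see this, run the same interaction against an ideal sampler. The matrices arising there are independent of the seed, and the two runs can be coupled until the seed fails for one of them. Over $N$ queries the runs therefore differ with probability at most $N\delta$.

The theorem has three limitations. As in Dereziński (2019), preprocessing may fail with small probability. Unlike in that paper, the sampling time contains powers of $\log n$. Finally, we do not obtain exactness, $\tilde O(1)$ updates and $\tilde O(k^\omega)$ sampling all at once.

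### Application: row-based low-rank matrix reconstruction

Let $P_S$ project onto the span of the rows in $S$, and let $X_{(p)}$ be a best rank-$p$ approximation of $X$. Guruswami and Sinop (2012) proved that, for $p\le k$ and $S\sim k\text{-}\mathrm{DPP}(X)$,
$$\mathbb E\|X-XP_S\|_F^2\le\frac{k+1}{k+1-p}\,\|X-X_{(p)}\|_F^2 .$$
By part 2 of Theorem 1, this guarantee is available with exactly $k$ rows at any point in a stream of entry updates. Each update costs $\tilde O(1)$ and each query costs $\tilde O(k^\omega+kd)$.

## 4 The pool process

The first lemma restates the composition property of regularized DPPs from Dereziński (2019).

**Lemma 3.** *Start the rounds from $S_0\cup R_0$, where the types of $S_0$ follow $\mu(X)$ independently of everything else. Then, for every $j$, the types of $S\sim\mu_{W_j\cup R_{j+1}}$ follow $\mu(X)$.*

*Proof.* Let $W$ be the union of $S\sim\mu(X)$ and an independent $\mathrm{Pois}(q)$. Let $c_i$ count its particles of type $i$. Then
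$$\Pr(S,c)\ \propto\ \det(X_SX_S^\top)\prod_{i\in S}\frac{c_i}{q_i}\ \cdot\ \prod_i\frac{e^{-q_i}q_i^{c_i}}{c_i!}.$$
Given $c$, this is the law of the types of $S'\sim\mu_W$, because a repeated type makes the determinant vanish. So the types of $S'$ and of $W\setminus S'$ are again independent, with laws $\mu(X)$ and $\mathrm{Pois}(q)$.

Each particle outside $S'$ survives the round independently with probability $3/4$. Adding $\mathrm{Pois}(q/4)$ restores the law of $W$, and the claim follows by induction. ∎

Now fix a round and its protected set $P$. Let $w(S)=\det(\tilde X_S\tilde X_S^\top)$, multiplied by $\mathbf 1_{|S|=k}$ for a $k$-DPP. For $s\in[0,\ln2]$ define
$$f_s(U)=\sum_{S\subseteq U}w(S)e^{s|S\setminus P|},\qquad p_a(U)=1-\frac{f_s(U-a)}{f_s(U)} .$$
Thus $p_a(U)$ is the inclusion probability of $a$ when unprotected particles have weight $e^s\in[1,2]$. We suppress its dependence on $s$.

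**Lemma 4.** *Given $W$ and $P$, the set $W(s)$ of living particles is a Markov process in which each unprotected $a$ dies at rate $1-p_a(W(s))$.*

*Proof.* Consider a history on $[0,s]$ with deaths at times $s_1,\dots,s_l$. Summing over $S$, its density is
$$\frac{f_s(W(s))}{f_0(W)}\;e^{-s|W(s)\setminus P|}\;e^{-s_1-\dots-s_l}.$$
Appending the death of $a$ at time $s$ multiplies this by $f_s(W(s)-a)/f_s(W(s))$. ∎

**Lemma 5.** *If $B\subseteq J\subseteq U$ and $B$ is an $\epsilon$-anchor with $\epsilon\le1/2$, then*

- *(a) $p_a(U)\le p_a(J)\le\epsilon$ for $a\in J$;*
- *(b) $\sum_{a\in J}\big(p_a(J)-p_a(U)\big)\le\epsilon|U\setminus J|$;*
- *(c) $0\le\ln\big(f_s(U)/f_s(J)\big)\le2\epsilon|U\setminus J|$.*

*Proof.* DPPs and $k$-DPPs are strongly Rayleigh, so any two inclusion events are negatively correlated (Borcea et al., 2009). Removing a particle amounts to conditioning on its absence, which gives (a).

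For a pool with weighted Gram matrix $G$, the expected sample size is $k$ or $\mathrm{tr}\,G(I+G)^{-1}$. Both are nondecreasing in $G$. Hence $\sum_{a\in J}p_a(J)\le\sum_{a\in U}p_a(U)$, which gives (b).

Each removal multiplies $f_s$ by a factor in $[1-\epsilon,1]$, which gives (c). ∎

## 5 Correctness of Algorithm 1

We call the chain run in line 3 *visible*. The *hidden* chain $\widehat W_j$ uses the same $R_j$ and $B_j$, but starts from $S_0\cup R_0$ as in Lemma 3. We will show that the algorithm has the same output law as the hidden chain.

Suppose that line 2 has been passed, so every $B_j$ is an anchor. We couple the chains as follows. Common particles share their protection status. Particles present only in the hidden pool are protected independently with probability $1/2$. Within a round, write $W,\widehat W$ for the current pools, and put
$$h_a=1-p_a(W),\qquad \hat h_a=1-p_a(\widehat W).$$
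Unprotected particles leave $\widehat W$ by three rules.

1. A particle in $\widehat W\setminus W$ dies at rate $\hat h_a$.
2. A common particle dies in $\widehat W$ alone at rate $(\hat h_a-h_a)_+$.
3. When a common particle dies in $W$, it also dies in $\widehat W$ with probability $\min\{1,\hat h_a/h_a\}$.

The total death rate of $a$ in $\widehat W$ is always $\hat h_a$. By Lemma 4, the hidden chain has the correct law. The visible chain is unaffected, so we may fix its whole trajectory first and then apply the rules with independent randomness. The next two lemmas hold for **every fixed visible trajectory**.

**Lemma 6.** *Suppose that a round starts with $D=|W\triangle\widehat W|$. Let $N$ count the particles that enter $W\triangle\widehat W$ during the round. Then $\mathbb EN\le5\epsilon D$.*

*Proof.* Let $J=W\cap\widehat W$. It always contains the protected anchor $B_j$. At all times $|W\triangle\widehat W|\le D+N$.

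By Lemma 5(a,b), the total rate of rule 2 is at most
$$\sum_{a\in J}\big(p_a(W)-p_a(\widehat W)\big)_+\le\sum_{a\in J}\big(p_a(J)-p_a(\widehat W)\big)\le\epsilon|\widehat W\setminus J|.$$
So rule 2 contributes at most $\epsilon(D+\mathbb EN)$ to $\mathbb EN$.

For rule 3, consider $\Phi=\ln\big(f_s(W)/f_s(J)\big)$. When a common particle $a$ dies in $W$, it leaves $J$ whether or not it dies in $\widehat W$. Thus $\Phi$ jumps by
$$\Delta=\ln\frac{1-p_a(W)}{1-p_a(J)}\ge0 .$$
Since $\hat h_a\ge1-p_a(J)$, the particle stays in $\widehat W$ with probability at most $1-e^{-\Delta}\le\Delta$.

To bound the sum of these jumps, we list the other ways in which $\Phi$ changes.

- Rule 1 leaves $\Phi$ unchanged, and rule 2 cannot decrease it.
- A death in $W\setminus J$ decreases $\Phi$ by at most $2\epsilon$, by Lemma 5(c).
- Between deaths, Lemma 5(a,b) gives
$$\frac{d\Phi}{ds}=\sum_{a\in W\setminus P}p_a(W)-\sum_{a\in J\setminus P}p_a(J)\ge-\epsilon|W\setminus J|.$$

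Initially $\Phi\ge0$, and finally $\Phi\le2\epsilon|W\setminus J|$. At most $D+N$ particles ever belong to $W\setminus J$, and each either dies or remains there at the end. Hence
$$\sum\Delta\le2\epsilon(D+N)+\epsilon(D+N)\ln2\le3\epsilon(D+N).$$
Altogether $\mathbb EN\le4\epsilon(D+\mathbb EN)$. The claim follows because $\epsilon\le1/20$. ∎

Divide the $T$ rounds into $L$ *epochs* of $4L^2$ rounds each.

**Lemma 7.** *Suppose that the algorithm reaches line 4. From any reachable hidden pool at the start of an epoch, the two pools are equal at its end with probability at least $3/4$.*

*Proof.* Between rounds, give weight $5$ to each particle of $\widehat W\setminus W$. Give weight $L-l$ to each particle of $W\setminus\widehat W$ that has survived $l$ rounds. Since $L\ge5$ and line 3 was passed, all weights lie in $[1,L]$. Their sum $\Psi$ therefore satisfies $D\le\Psi\le LD$.

In one round, each particle initially in $W\setminus\widehat W$ loses weight at least $1$. A particle initially in $\widehat W\setminus W$ survives with probability at most $\frac12+\frac12\,2^{-(1-\epsilon)}\le\frac45$, so it loses expected weight at least $1$. By Lemma 6, the next value $\Psi'$ satisfies
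$$\mathbb E\Psi'\le\Psi-D+5\epsilon LD=\Psi-D/2\le\Big(1-\frac1{2L}\Big)\Psi .$$
There are at most $M+d\le2^{L+1}$ particles in all. At the end of the epoch, $\mathbb E\Psi\le L2^{L+1}e^{-2L}\le1/4$. ∎

We use the Bernoulli factory of Huber (2016, Theorem 1). Given a coin of unknown bias $p\le1/4$, it produces a flip of bias exactly $2p$, using at most $38$ flips in expectation.

*Proof of Proposition 2.* The slow branch draws $S_0$ with the classical sampler and computes $\widehat W_T$ as described next. It then returns the types of a classical sample from $\mu_{\widehat W_T\cup R_{T+1}}$.

If entered from line 2, it runs the hidden chain directly with the given $R_j,B_j$. If entered from line 3, it runs the coupling against the recorded trajectory. In both cases $\widehat W_T$ has the correct conditional law.

Suppose now that line 4 is reached. Let $V_e$ be the visible pool after epoch $e$. Let $\mathcal K_e$ be the transition kernel of the hidden pool over that epoch, given the visible trajectory. By Lemma 7,
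$$\mathcal K_e(U,\cdot)=\tfrac12\,\mathbf 1_{V_e}+\tfrac12\,\mathcal K'_e(U,\cdot)$$
for a probability kernel $\mathcal K'_e$, where $\mathbf 1_V$ is the point mass at $V$. Equal pools stay equal, so $\mathcal K_e(V_{e-1},\cdot)=\mathbf 1_{V_e}$. By induction,
$$\mathcal K_1\cdots\mathcal K_L(U,\cdot)=(1-2^{-L})\,\mathbf 1_{W_T}+2^{-L}\,\mathcal K'_1\cdots\mathcal K'_L(U,\cdot).$$
Line 4 implements the first term. When all coins are tails, the slow branch applies $\mathcal K'_1,\dots,\mathcal K'_L$ to $S_0\cup R_0$. So in every case the final pool has the law of $\widehat W_T$, and Lemma 3 proves exactness.

To sample from $\mathcal K'_e(U,\cdot)$, note that one simulation of the epoch is a coin with bias $p=1-\mathcal K_e(U,V_e)\le1/4$. Flip a coin of bias $2p$. On tails, output $V_e$. On heads, repeat the simulation until its result differs from $V_e$, and output that result. This takes at most $40$ simulations in expectation.

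It remains to bound the cost of the slow branch. Once line 2 is passed, a particle of $W_{j-1}$ survives round $j$ with conditional probability at most $3/4+\epsilon/4\le4/5$. Line 5 is therefore reached with probability at most
$$Te^{-L}+2^{-L}\,\mathbb EM+(4/5)^{L-1}\,\mathbb EM+2^{-L}\le e^{-L/5},$$
if $C_0$ is large enough.

Each $f_s$ is a determinant or a coefficient of a characteristic polynomial. All death rates are at most $1$, so the coupling can be simulated by thinning unit-rate Poisson clocks. Given lines 1–4, the slow branch thus has expected cost $O\big((ndL(M+1))^c\big)$ for an absolute constant $c$. By Cauchy–Schwarz, it contributes $O\big(e^{-L/10}(ndmL^4)^c\big)=O(1)$ to the expected time, again for large $C_0$. Bookkeeping in lines 1–4 costs $m\,\mathrm{poly}(L)$ in expectation. ∎

## 6 Efficiency of updates and sampling

We now implement routines (i)–(iii). Pad $X$ with zeros so that $n,d\geq2$ are powers of two. "With high probability" (w.h.p.) means with probability at least $1-e^{-C\Lambda}$, where the constant $C$ can be taken as large as the union bounds require. Write $a\approx_cb$ for $b/c\le a\le cb$, using the p.s.d. order for matrices.

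For a p.s.d. matrix $G$ with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, define
$$\lambda_r(G)=\frac1r\sum_{j>r}\sigma_j,\qquad H_r(G)=G+\lambda_r(G)I .$$
Both are nondecreasing in $G$ and nonincreasing in $r$. Let $\tau(x,G)=x^\top G^+x$ if $x\in\mathrm{range}(G)$, and $\tau(x,G)=\infty$ otherwise. This quantity is nonincreasing in $G$. With $r$ understood, write
$$G\sim_cG'\quad\text{if}\quad H_r(G)\approx_cH_r(G')\ \text{ and }\ \lambda_r(G)\approx_c\lambda_r(G').$$

Put $A=X^\top X$ and $A_B=8\tilde X_B^\top\tilde X_B$. The numbers $l_i=\tau(x_i,H_r(A))$ are the ridge leverage scores of Cohen et al. (2017). They satisfy $\sum_il_i\le2r$, because the top $r$ eigenvalues and the remaining ones each contribute at most $r$.

We use two published results.

**Fact A** (Cohen, 2016). For each $t\le\mathrm{poly}(nd\Lambda)$ there is a random *sparse embedding for dimension $t$*. It has $\tilde O(t)$ rows and independent columns with $\tilde O(1)$ nonzeros each. On any fixed $t$-dimensional subspace, it preserves all squared norms up to a factor $1\pm1/30$ w.h.p.

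**Fact B** (matrix Bernstein, Tropp, 2012, with Poisson variables taken as limits of binomials). Let $u_i\in\mathbb R^p$ satisfy $\sum_iu_iu_i^\top\preceq I$. Let $N_i\sim\mathrm{Poisson}(\nu_i)$ be independent, with $\nu_i\ge\beta\|u_i\|^2$. Then $\|\sum_i(N_i/\nu_i-1)u_iu_i^\top\|\le1/10$ except with probability $2pe^{-\beta/210}$.

We say that $\Pi$ *embeds* a subspace $V$ if $\|\Pi^\top v\|^2\approx_2\|v\|^2$ for all $v\in V$. The next five lemmas are proved in the appendix.

**Lemma 8.** *Let $G=Y^\top Y$. A row $y$ of $Y$ has inclusion probability $\tau(y,G+I)$ under $\mathrm{DPP}(Y)$, and at most $\tau(y,H_k(G))$ under $k\text{-}\mathrm{DPP}(Y)$.*

**Lemma 9.** *(a) If $\Sigma$ is a sparse embedding for dimension $2r$, then w.h.p. $X^\top\Sigma^\top\Sigma X\sim_3A$.*

*(b) Let $L\ge\ln(2d)$ and $q_i\ge CLl_i$ for a large absolute constant $C$. If $B\sim\mathrm{Pois}(q/8)$, then $A_B\sim_3A$ with probability at least $1-e^{-L}$.*

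**Lemma 10.** *Let $\Pi$ embed a subspace that contains $x$ and the ranges of $G$ and $G'$. Write $G^\Pi=\Pi^\top G\Pi$. Then*
$$\lambda_r(G^\Pi)\approx_2\lambda_r(G),\qquad \tau\big(\Pi^\top x,H_r(G^\Pi)\big)\approx_4\tau\big(x,H_r(G)\big).$$
*Moreover, either of $G\sim_cG'$ and $G^\Pi\sim_cG'^{\,\Pi}$ implies the other with $16c$ in place of $c$.*

**Lemma 11.** *A matrix $Z$ with $\mathrm{poly}(nd)$ rows $z_i^\top$ can be stored under entry updates of cost $\tilde O(1)$, with the following query. Given a matrix $K$ with at most $t$ columns and $t$ nonzero rows, spend time $\tilde O(t^2)$ to define a distribution $\pi$ that depends only on $Z$, $K$ and the seed. Each draw of $i\sim\pi$, together with $\pi_i$, then costs $\tilde O(t)$. For fixed $Z,K$ with $ZK\ne0$, w.h.p.*
$$\pi_i\ge e^{-2}\|z_i^\top K\|^2/\|ZK\|_F^2\quad\text{for all }i.$$

**Lemma 12.** *Let $F$ be the orthogonal $d\times d$ Hadamard matrix with random row signs. For $t=1,2,4,\dots,d$ there are random matrices $\Pi_t$, each consisting of $\min\{d,\tilde O(t)\}$ rescaled columns of $F$, with the following property. Fix $\mathrm{poly}(nd\Lambda)$ vectors in $\mathbb R^d$. Then w.h.p., simultaneously for all $t$ and all subspaces $V$ spanned by at most $t$ of them, $\Pi_t$ embeds $V$ and every column of $F$ has squared projection at most $\tilde O(t)/d$ onto $V$.*

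### 6.1 Updates and row intensities

For each level $r=1,2,4,\dots,d$, let $\Sigma_r$ be a sparse embedding for dimension $2r$, with $t_r$ rows. Let $\Theta_r^\top$ be a sparse embedding for dimension $t_r+1$. We maintain
$$X,\qquad Y_r=\Sigma_rX,\qquad C_r=Y_r\Theta_r,\qquad Z_r=X\Theta_r,$$
where $Z_r$ is stored as in Lemma 11. Arrays are kept in balanced search trees, and each piece of the seed is generated on first use. Changing one entry of $X$ changes $\tilde O(1)$ stored numbers, which gives the update time.

By Lemma 9(a) and Fact A, w.h.p. the following hold for all $r$ and $i$: we have $Y_r^\top Y_r\sim_3A$, and $\Theta_r$ embeds the span of $x_i$ and the rows of $Y_r$. Put $K_r=(H_r(C_r^\top C_r)^+)^{1/2}$. Lemma 10 gives
$$\lambda_r(C_r^\top C_r)\approx_6\lambda_r(A),\qquad\|x_i^\top\Theta_rK_r\|^2\approx_{12}l_i .$$
Applying Lemma 11 to $(Z_r,K_r)$ yields, w.h.p., a distribution with $\pi_i=\Omega(l_i/r)$. We assume these events from now on. They are invariant under scaling $X$, so it suffices to treat $\alpha=1$.

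For a $k$-DPP, choose the smallest level $r\ge k$. For a DPP, choose the smallest level with $\lambda_r(C_r^\top C_r)\le1$. Such a level exists because $\lambda_d(A)=0$, and it satisfies $\lambda_r(A)\le6$. If $r>1$, then $\lambda_{r/2}(A)>1/6$, and so
$$\mathbb E|S|\ge\tfrac12\sum_j\min\{1,\sigma_j(A)\}\ge\tfrac r4\min\{1,\lambda_{r/2}(A)\}\ge\tfrac r{24}.$$
In both cases $r=O(k)$, and $r$ and $K_r$ are found in time $\tilde O(k^\omega)$.

Take $L=\lceil C'\Lambda\rceil$ and $q=C''Lr\pi$, choosing first $C''$ and then $C'$ large enough. Then $m=\tilde O(k)$, the condition on $L$ in Proposition 2 holds, and $q_i\ge CLl_i$ for any prescribed constant $C$. Routine (i) costs $\tilde O(k)$ per draw.

**Lemma 13.** *For every constant $c\geq1$, if $C''$ is large enough, then $A_B\sim_cA$ implies that $B$ is an $\epsilon$-anchor.*

*Proof.* Any weighted pool containing $B$ has Gram matrix $G\succeq A_B/8$.

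For a $k$-DPP, either $\lambda_r(A_B)>0$ or $A_B\succeq A/c$. In both cases $\mathrm{rank}(G)\ge k$, so the distribution is well defined. Also $H_k(G)\succeq H_r(A_B)/8\succeq H_r(A)/(8c)$.

For a DPP, $\lambda_r(A_B)\le6c$. Hence $G+I\succeq H_r(A_B)/(48c)\succeq H_r(A)/(48c^2)$.

By Lemma 8, a particle of type $i$ has inclusion probability at most $96c^2l_i/q_i\le\epsilon$. ∎

### 6.2 Sampling from a pool

A pool has few rows but still has $d$ columns. We therefore apply Algorithm 1 again, to its transpose.

**Lemma 14.** *Let $Q\in\mathbb R^{d\times t}$ have rows $y_j^\top$, with entries readable in time $\tilde O(1)$. Suppose that we know $\widehat G\approx_2Q^\top Q$ and a number $1\le\beta=\tilde O(1)$. Suppose also that we can draw $(j,\pi_j)$ in time $\tilde O(t)$, where $\pi_j\ge\tau(y_j,Q^\top Q)/(\beta t)$. Then we can sample exactly from $\mu(Q^\top)$ in expected time $t^\omega\,\mathrm{poly}(\Lambda,\log t)$.*

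*Proof.* Apply Proposition 2 to $Q$, with $L=\lceil C'(\Lambda+\ln t)\rceil$ and $q=C''L\beta t\,\pi$. Let $A_B$ now refer to rows of $Q$. The test accepts $B$ if $A_B\succeq\widehat G/4$.

By Fact B, $A_B\succeq0.9\,Q^\top Q$ with probability at least $1-e^{-L}$, and then the test accepts. Conversely, acceptance implies $A_B\succeq Q^\top Q/8$. Then $B$ has the same rank as $Q$, and Lemma 8 bounds the relevant inclusion probabilities by $128\,\tau(y_j,Q^\top Q)/q_j\le\epsilon$. For routine (iii) we use the classical sampler. This produces $U\sim\mu(Q)$ within the stated time.

Next draw $S\sim|U|\text{-}\mathrm{DPP}\big((Q_U)^\top\big)$ classically, taking $S=\emptyset$ if $U=\emptyset$. By Cauchy–Binet,
$$\Pr(S\mid U)=\det(Q_{U,S})^2/\det(Q_UQ_U^\top).$$
So $\Pr(U,S)\propto\det(Q_{U,S})^2$. Summing over $U$ gives $\Pr(S)\propto\det\big((Q^\top Q)_{S,S}\big)$, with $|S|=k$ in the fixed-size case. ∎

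### 6.3 Exact sampling (Theorem 1, parts 2 and 3)

Apply Lemma 12 to the rows of $X$ and of all $Y_r$. Its conclusion and the events of Section 6.1 hold together with probability at least $1-\delta$. Suppose first that $F^\top y$ is stored for each such row $y$. Below, $\Pi$ denotes $\Pi_t$, where $t$ is the number of vectors involved, rounded up to a power of two and capped at $d$.

*Routine (ii).* Given $B$, the matrix $\Pi$ embeds the span of the rows of $\tilde X_B$ and $Y_r$. Accept if
$$A_B^\Pi\sim_{144}(Y_r^\top Y_r)^\Pi .$$
This test costs $\tilde O((|B|+r)^\omega)$. If $A_B\sim_3A$, then $A_B\sim_9Y_r^\top Y_r$, and the test accepts by Lemma 10. By Lemma 9(b), this happens with probability at least $1-e^{-L}$. Conversely, acceptance implies $A_B\sim_{6912}A$, so $B$ is an anchor by Lemma 13.

*Routine (iii).* Given $W$, put $Q=F^\top\tilde X_W^\top$, so that $\mu(Q^\top)=\mu_W$. The leverage score of row $j$ of $Q$ is the squared projection of column $j$ of $F$ onto the row span of $\tilde X_W$. It is therefore at most $\tilde O(|W|)/d$. Lemma 14 applies with uniform $\pi$ and $\widehat G=\tilde X_W\Pi\Pi^\top\tilde X_W^\top$.

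Lemma 12 covers all pools at once, so both routines are correct on every input. Proposition 2 gives an exact sample. Since $M$ is Poisson with mean $\tilde O(k)$, the expected time is $\tilde O(k^\omega)$. Given the seed, different queries use independent randomness.

Replacing a row of $X$ amounts to $d$ entry updates and changes $\tilde O(1)$ rows of the matrices $Y_r$. Their transforms can be recomputed in time $\tilde O(d)$, which proves part 3.

For part 2 we store no transforms. A query transforms the rows of $Y_r$ and of its $M$ particles, in expected time $\tilde O(kd)$. ∎

### 6.4 Sampling without transforms (Theorem 1, part 1)

For $t=1,2,4,\dots,d$, draw a further independent sparse embedding $\Theta_t'^\top$ for dimension $t$. Maintain $X\Theta'_t$ and all $Y_r\Theta'_t$, and store $X^\top$ as in Lemma 11. Updates still cost $\tilde O(1)$.

Run the sampler of Section 6.3 with $F=I$ and with $\Theta'_t$ in place of $\Pi_t$. Only the distribution $\pi$ in Lemma 14 has to change. For a pool of size $t$, write $Q=\tilde X_W^\top=X^\top E$, where $E$ has at most $t$ nonzero rows. Query Lemma 11 with $Z=X^\top$ and $K=E(\widehat G^+)^{1/2}$.

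If $\widehat G\approx_2Q^\top Q$, the squared row norms of $ZK$ are within a factor $2$ of the leverage scores of $Q$. So we may take $\beta=4e^2$. Consequently, for each *fixed* $B$ with $A_B\sim_3A$, the test accepts w.h.p. For each *fixed* $W$, the hypotheses of Lemma 14 hold w.h.p.

The procedure gives up and returns $\emptyset$ if any run of Algorithm 1 reaches line 5, draws more than twice its expected number of particles, or meets an undefined operation. It therefore takes time $\tilde O(r^\omega)$, and $r=O(k)$ w.h.p.

To bound the error, fix a good seed for Section 6.1. Consider an ideal run of Algorithm 1 with the same $q$, the test "$A_B\sim_3A$", and the classical sampler for pools. It is exact by Proposition 2, and it is independent of the new sketches.

W.h.p. the ideal run avoids line 5 and draws at most twice the expected number of particles. It presents only $\tilde O(1)$ sets $B$ and $W$, so w.h.p. the new sketches work on all of them. On each such pool, the inner run gives up with probability at most $e^{-\Omega(C'\Lambda)}$. We can couple the real and ideal runs so that they agree unless one of these failures occurs. For large enough constants, the total failure probability is at most $\delta$. ∎

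## Appendix A. Inclusion probabilities and ridge approximations

*Proof of Lemma 8.* Let $(\sigma_j,v_j)$ be the eigenpairs of $G$ with $\sigma_j>0$. By Section 2.2, the inclusion probability of $y$ is $\sum_j\Pr(j\in E)(v_j^\top y)^2/\sigma_j$. For a DPP, $\Pr(j\in E)=\sigma_j/(\sigma_j+1)$.

For a $k$-DPP, let $e_l$ be the $l$th elementary symmetric polynomial of the eigenvalues other than $\sigma_j$. Then $\Pr(j\in E)=\sigma_je_{k-1}/(\sigma_je_{k-1}+e_k)$. Moreover,
$$ke_k=\sum_{|J|=k-1,\ j\notin J}\ \prod_{l\in J}\sigma_l\sum_{l'\notin J\cup\{j\}}\sigma_{l'}\ \ge\ e_{k-1}\,k\lambda_k(G).$$
Hence $\Pr(j\in E)\le\sigma_j/(\sigma_j+\lambda_k(G))$. ∎

*Proof of Lemma 9.* We begin with a form of projection-cost preservation (compare Cohen et al., 2017). Put $\lambda=\lambda_r(A)$ and $H=H_r(A)$. Let $P_1$ project onto the top $r$ eigenvectors of $A$. We claim that $G\sim_3A$ whenever $G$ is p.s.d. and $\Delta=G-A$ satisfies
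$$-H/10\preceq\Delta\preceq H/10,\qquad|\mathrm{tr}\,(I-P_1)\Delta|\le r\lambda/10.\tag{1}$$

Let $P_2$ be any projector of rank $r$, and put $\theta=\mathrm{tr}\,(I-P_2)A\ge r\lambda$. Let $P_3$ project onto the sum of the ranges of $P_1$ and $P_2$. Then
$$I-P_2=(I-P_1)-(P_3-P_1)+(P_3-P_2).$$
For $b=1,2$, the projector $P_3-P_b$ has rank at most $r$ and is dominated by $I-P_b$. So $|\mathrm{tr}\,(P_3-P_b)\Delta|\le(\theta+r\lambda)/10\le\theta/5$. It follows that $|\mathrm{tr}\,(I-P_2)\Delta|\le\theta/2$. Minimizing over $P_2$ gives $\lambda_r(G)\approx_2\lambda$. Thus $H_r(G)\approx_2G+\lambda I\approx_{10/9}H$, which proves the claim.

(a) We use the blocking argument of Cohen, Nelson and Woodruff (2016). The squared singular values $\gamma_1\ge\gamma_2\ge\cdots$ of $U=X(H^+)^{1/2}$ are at most $1$ and sum to at most $2r$. Split them into consecutive blocks of length $r$, and let $g_b$ be the largest value in block $b$. Each $g_{b+1}$ is at most the average over block $b$, so $\sum_bg_b\le3$.

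W.h.p., Fact A holds on the span of the left singular vectors of every pair of blocks. Decompose a vector $y$ into components $y_b$ along the corresponding blocks of right singular vectors. Then
$$\big|y^\top U^\top(\Sigma^\top\Sigma-I)Uy\big|\le\frac1{30}\Big(\sum_b\sqrt{g_b}\,\|y_b\|\Big)^2\le\frac{\|y\|^2}{10}.$$
This is the first condition in (1). The second holds because $\Sigma$ preserves the squared norm of each left singular vector of $X$ up to $1\pm1/30$.

(b) Fact B with $u_i=(H^+)^{1/2}x_i$ gives the first condition. If $\lambda=0$, the second is trivial. Otherwise apply Fact B to the scalars $u_i=\|(I-P_1)x_i\|/\sqrt{r\lambda}$. They satisfy $\sum_iu_i^2=1$. They also satisfy $u_i^2\le2l_i$, because $\sigma_{r+1}(A)+\lambda\le2r\lambda$. ∎

*Proof of Lemma 10.* Let $U$ be an orthonormal basis of the embedded subspace. Write $\Pi^\top U=U'N$, where $U'$ has orthonormal columns and $N$ is square with $NN^\top\approx_2I$. If $G=UgU^\top$, then $G^\Pi=U'NgN^\top U'^\top$. Corresponding eigenvalues differ by a factor of at most $2$, which proves the first claim.

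The matrix $H_r(G)$ acts as $h=g+\lambda_r(G)I$ on the range of $U$, and as $\lambda_r(G)I$ on its complement. The matrix $H_r(G^\Pi)$ acts as
$$NgN^\top+\lambda_r(G^\Pi)I\approx_4NhN^\top$$
on the range of $U'$, and as $\lambda_r(G^\Pi)I$ on its complement. Finally, $\Pi^\top x=U'NU^\top x$. The remaining claims follow because $N$ is invertible. ∎

## Appendix B. The two sketches

*Proof of Lemma 11.* We use a tree of Johnson–Lindenstrauss sketches, as in Dong et al. (2021). Arrange the rows of $Z$ as the leaves of a balanced binary tree of height $h=\tilde O(1)$. Let $\Gamma$ have $b$ rows and let $\Omega$ have $b$ columns, all entries being independent signs divided by $\sqrt b$. Here $b=O(h^2\Lambda)$.

Node $v$ stores $\Gamma_vZ_v$, where the subscript restricts to the indices below $v$. An entry update changes $O(bh)$ numbers. A query computes $K\Omega$ once. After that,
$$w_v=\|\Gamma_vZ_vK\Omega\|_F^2$$
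can be evaluated in time $\tilde O(t)$ for any node $v$.

Apply the Johnson–Lindenstrauss lemma first to the rows of $ZK$, and then to the columns of every $Z_vK\Omega$. W.h.p., $w_v\approx_{e^{1/h}}\|Z_vK\|_F^2$ for all $v$.

To draw an index, descend from the root and choose each child with probability proportional to its $w$ value. Then $\pi_i$ is the product of the branching probabilities. Each of them is at least $e^{-2/h}$ times its ideal value, and the ideal values multiply to $\|z_i^\top K\|^2/\|ZK\|_F^2$. ∎

*Proof of Lemma 12.* Fix $t$. Take a $1/4$-net of size at most $9^t$ in the unit sphere of each subspace $V$. The union $\mathcal N$ of these nets has $\ln|\mathcal N|=\tilde O(t)$.

We use two results. First, $\tilde O(s)$ uniformly sampled and rescaled Hadamard rows w.h.p. have the restricted isometry property of order $s$ and level $1/16$ (Foucart and Rauhut, 2013, Chapter 12). Second, suppose that a matrix has this property with $s\ge40\ln(4|\mathcal N|/\eta)$. After its column signs are randomized, it preserves all squared norms in $\mathcal N$ up to $1\pm1/4$, with probability at least $1-\eta$ (Krahmer and Ward, 2011, Theorem 3.1).

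Let $\Pi_t^\top$ be this matrix, with $s=\tilde O(t)$. If it would have at least $d$ rows, take $\Pi_t=F$ instead. Passing from a $1/4$-net to the sphere at most doubles the error of a quadratic form. So $\Pi_t$ embeds every $V$.

For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^\top Fe_j|>u)\le2e^{-du^2/2}$. Take a union bound over $v\in\mathcal N$ and $j\in[d]$, with $u^2=\tilde O(t)/d$. The projection of $Fe_j$ onto each $V$ then has norm at most $4u/3$. A union bound over $t$ completes the proof. ∎
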